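# Momentum Started from Rest Converges Only to Stable Points of Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability is a standard explanation of which solutions training selects. For the heavy ball method with learning rate $h$ and momentum factor $\beta$, it predicts that every Hessian eigenvalue at the limit lies in $[0,2(1+\beta)/h]$. This rules out both strict saddles and overly sharp minima. The usual justification, by the stable manifold theorem, needs a random initial velocity. In practice the initial velocity is zero, and O'Neill and Wright asked whether strict saddles are still avoided in that case.

We prove the prediction for the method started from rest. It holds for every real-analytic loss, every $\beta\in(0,1)$, all but countably many learning rates, and almost every initial point. The learning rate may be arbitrarily large, and critical points may be degenerate or non-isolated. The result extends to periodic mini-batch orders and learning rate schedules, where we show that exceptional learning rates do occur. For arbitrary orders, and schedules bounded above and away from zero, we exclude uniformly unstable limits at almost every learning rate. The proof has two parts. First, almost every convergent run has subexponential sensitivity, to all orders, to its initial point and learning rate. Second, if such a run had an unstable limit, a weighted kinetic energy would be constant along a fast invariant curve, and this is impossible.

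## 1. Introduction

### 1.1 Background and Literature Review

The heavy ball method (Polyak, 1964) for minimizing $f:\mathbb R^d\to\mathbb R$ is commonly implemented as

$$m_{n+1}=\beta m_n+\nabla f(x_n),\qquad x_{n+1}=x_n-hm_{n+1},\qquad m_0=0. \tag{1}$$

Equivalently, $x_{n+1}=x_n+\beta(x_n-x_{n-1})-h\nabla f(x_n)$ with $x_{-1}=x_0$. Its linearization at a critical point $p$ has no eigenvalue outside the unit circle exactly when the spectrum of $\nabla^2f(p)$ lies in

$$I_h:=[0,\ 2(1+\beta)/h].$$

The left endpoint concerns saddle points. The right endpoint underlies stability-based accounts of minimum selection (Wu et al., 2018), and it is the edge of stability observed by Cohen et al. (2021).

For gradient descent, the center-stable manifold theorem turns such linear calculations into almost sure statements. This was done for strict saddles by Lee et al. (2016) and Panageas and Piliouras (2017), and for sharp critical points, under nondegeneracy assumptions, by Ahn et al. (2022). Muşat and Boumal (2026) treat varying step sizes. Chemnitz and Engel (2025) characterize the stable minima of stochastic gradient descent without momentum, under a regularity condition.

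With momentum, the same argument gives a null set of bad initial states in $\mathbb R^{2d}$. However, the states at rest form a null set themselves, so the argument says nothing about (1). O'Neill and Wright (2019, Theorem 6) therefore perturb $x_{-1}$ at random. They then ask whether almost every $x_0$ avoids strict saddles without this perturbation, and they answer the question for the linearized dynamics. The later theorems of Josz et al. (2023, Theorem 2.9) and Dixit et al. (2023, Theorem 3.20) also concern almost every *pair* $(x_{-1},x_0)$; the latter also allows a null set of exceptional step sizes. Chae and Kim (2026) meet a similar obstacle for schedule-free methods and add a one-time perturbation.

Our proofs use several established ideas.

- The heavy ball map is conformally symplectic; see França et al. (2020).
- Kovachki and Stuart (2021) construct an attracting invariant manifold for small $h$, by a contraction argument in position and velocity variables. We work in these variables too, but construct invariant curves in fast directions, for any $h$, by the classical Lyapunov–Perron method.
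- Differentiation in $h$ produces a sum of the type introduced by Melnikov (1963).
- Our sensitivity estimate is close in spirit to the local volume growth bounds of Yomdin (1987) and their use by Burguet (2020). We give a direct proof for analytic maps.

### 1.2 Our Contribution

We study the method as implemented, with zero initial velocity and no added noise.

- For analytic $f$ and all but countably many $h$, the limit of (1), if it exists, almost surely has Hessian spectrum in $I_h$. At these learning rates, this answers the question of O'Neill and Wright for analytic losses. It also proves the sharpness bound $2(1+\beta)/h$, which is a large learning rate effect with no counterpart in the limiting differential equation.
- We prove the corresponding result for mini-batches and schedules that are eventually periodic.
- For every mini-batch order, we exclude uniformly unstable limits at almost every learning rate. We deduce an explicit bound on the Hessian at the limit.
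- We show that almost every convergent run has subexponential sensitivity of every order. This needs no assumption on the limit point.

Section 2 treats full-batch training, and Section 3 treats mini-batches and schedules. Section 4 states the two sensitivity theorems from which the other results follow. Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The general iteration that we consider is

$$m_{n+1}=\beta m_n+\nabla f_{i_n}(x_n),\qquad x_{n+1}=x_n-hS_nm_{n+1},\qquad m_0=0. \tag{2}$$

The index $i_n$ selects a mini-batch. The matrix $S_n$ encodes a schedule, or layer-wise learning rates. The following assumption holds in all of our results.

**Assumption 1.** *The momentum factor lies in $(0,1)$. There are finitely many losses $f_i:\mathbb R^d\to\mathbb R$, and each is real-analytic. The matrices $S_n$ are symmetric, with $s_-I\preceq S_n\preceq s_+I$ for constants $0<s_-\le s_+$. The sequence $(i_n,S_n)$ does not depend on $x_0$ or $h$.*

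Iteration (1) is the case of a single loss and $S_n=I$. We set $z=(x,m)$ and write one step of (2) as $z_{n+1}=F_n(z_n,h)$. Each $F_n(\cdot,h)$ is an analytic diffeomorphism of $\mathbb R^{2d}$, with inverse

$$x_n=x_{n+1}+hS_nm_{n+1},\qquad m_n=\beta^{-1}\big(m_{n+1}-\nabla f_{i_n}(x_n)\big).$$

An *orbit* is a solution with any initial state. A *run* is an orbit with $m_0=0$. We denote it by $z_n(\theta)$, where $\theta=(x_0,h)$. If $x_n\to p$, then (2) gives $m_n\to0$, so $z_n\to(p,0)$. "Almost every" refers to Lebesgue measure unless stated otherwise.

## 2. Full-Batch Momentum

### 2.1 Main Result

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ be real-analytic and let $\beta\in(0,1)$. There is an at most countable set $E\subset(0,\infty)$ with the following property. For every $h\in(0,\infty)\setminus E$ and almost every $x_0$, if the iterates (1) converge to a point $p$, then*

$$\nabla f(p)=0,\qquad 0\preceq\nabla^2f(p)\preceq\frac{2(1+\beta)}{h}I.$$

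The theorem needs no Lipschitz bound or growth condition. When convergence is known, it gives a global guarantee.

**Corollary 3.** *Suppose also that $f$ is coercive and $\nabla f$ is $L$-Lipschitz. For $h\in(0,2(1-\beta)/L)\setminus E$ and almost every $x_0$, the iterates (1) converge to a critical point with positive semidefinite Hessian.*

### 2.2 Illustration

For a merely smooth loss, an interval of states at rest can lie in the stable set of an unstable point. Take $d=1$, $\beta=1/2$ and $h=15/4$, so that $I_h=[0,4/5]$. In a region where $f'(x)=x$, one step acts on the line $x=-\frac34m$ as multiplication by $-\frac14$.

Choose a smooth $f$ with $f'(x)=x$ for $|x|\le1/2$ and $f'(x)=x/3$ for $|x|\ge1$. For every $x_0\in[1,2]$, the first step gives $(x_1,m_1)=(-x_0/4,\ x_0/3)$, which lies on this line. All these runs converge to $0$, although $f''(0)=1\notin I_h$. Thus local analysis at the limit cannot suffice.

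## 3. Mini-Batches and Schedules

### 3.1 Main Result

Fix $p$ and $h$, and let $A_n=D_zF_n((p,0),h)$. Put $M(n,k)=A_{n-1}\cdots A_k$ for $n>k$, together with $M(k,k)=I$ and $M(k,n)=M(n,k)^{-1}$. We define instability by an exponential dichotomy.

**Definition 4.** *The point $p$ is **unstable** at learning rate $h$ if there are constants $C\ge1$ and $1\le\kappa_-<\kappa_+$, and nonzero real projections $P_n$ with $P_{n+1}A_n=A_nP_n$, such that for all $n\ge k\ge0$,*

$$\|M(n,k)(I-P_k)\|\le C\kappa_-^{\,n-k},\qquad \|M(k,n)P_n\|\le C\kappa_+^{\,k-n}. \tag{3}$$

Suppose that $(i_n,S_n)$ has period $\ell$ for $n\ge n_0$. Then $p$ is unstable whenever $M(n_0+\ell,n_0)$ has spectral radius greater than one. To see this, let $P_{n_0}$ be its spectral projection for the eigenvalues outside the unit circle, and put $P_n=M(n,n_0)P_{n_0}M(n_0,n)$. Then choose $1<\kappa_-<\kappa_+$ with $\kappa_+^\ell$ below the moduli of those eigenvalues.

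**Theorem 5.** *Consider the iteration (2).*

1. *For almost every $(x_0,h)$, the iterates do not converge to an unstable point.*
2. *If $(i_n,S_n)$ is eventually periodic, the same conclusion holds for every $h$ outside an at most countable set and almost every $x_0$.*
3. *Suppose that $(i_n,S_n)$ is random, with a law that does not depend on $h$. Let $x_0$ be independent of this sequence and have a density. Then for almost every $h$, almost surely the iterates do not converge to an unstable point.*

Part 2 covers cyclic and single-shuffle orders. It also covers warm-up, finitely many learning rate drops, and cyclical schedules. For arbitrary orders, we obtain a bound in terms of the spread of the batch Hessians.

**Corollary 6.** *Let $S_n=I$, fix any sequence $(i_n)$, and let $f$ be the average of the $f_i$. For almost every $(x_0,h)$ the following holds. Suppose that $x_n\to p$, and put*

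$$\sigma=\max_i\|\nabla^2f_i(p)-\nabla^2f(p)\|.$$

*If $k$ eigenvalues of $\nabla^2f(p)$ lie outside $I_h$, then each lies within distance $2k\sigma$ of $I_h$.*

### 3.2 Illustration

The exceptional learning rates in Theorem 5 cannot be removed, even for a quadratic. Let $f(x)=x^2/2$ and $\beta=1/2$. Use one warm-up step, with $S_0=7/15$ and $S_n=1$ for $n\ge1$. At $h=15/4$, the first step gives $(x_1,m_1)=(-3x_0/4,\ x_0)$, which lies on the line of Section 2.2. Hence every run converges to the unstable point $0$.

## 4. Sensitivity of Convergent Runs

### 4.1 Main Results

**Definition 7.** *The parameter $\theta$ is **tame** if $|\partial_\theta^\alpha z_n(\theta)|=O(b^n)$ for every multi-index $\alpha\ne0$ and every $b>1$.*

Let $\mathcal N$ be the set of parameters whose run converges and which are not tame. This set is Borel, since it is defined by countably many conditions on continuous functions.

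**Theorem 8.** *The set $\mathcal N$ has Lebesgue measure zero. If $(i_n,S_n)$ is eventually periodic, then $(\mathrm{Leb}_d\otimes\nu)(\mathcal N)=0$ for every non-atomic Borel probability measure $\nu$ on $(0,\infty)$.*

**Theorem 9.** *If $\theta$ is tame, its run does not converge to an unstable point.*

### 4.2 Intuition

Tameness controls perturbations of $x_0$ and $h$, but not of $m_0$. The difficulty in Theorem 9 is that the instability might be visible only through $m_0$.

Introduce the skew form

$$\omega\big((x,m),(\tilde x,\tilde m)\big)=m\cdot\tilde x-x\cdot\tilde m.$$

Since Hessians are symmetric, the derivative of $(x,m)\mapsto(x,\beta m+\nabla f_i(x))$ multiplies $\omega$ by $\beta$. Since $S_n$ is symmetric, the map $(x,m)\mapsto(x-hS_nm,m)$ preserves $\omega$. Therefore, at every point,

$$\omega(D_zF_n\,w,\ D_zF_n\,\tilde w)=\beta\,\omega(w,\tilde w). \tag{4}$$

By (4), an expanding direction comes with a direction that contracts faster than $\beta^n$. The latter generates a curve of orbits that approach the given run at this fast rate. We pair the tangent of the curve with the subexponential derivatives of the run.

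Pairing with derivatives in $x_0$ shows that all orbits on the curve start from rest. Pairing with the derivative in $h$ shows that the weighted kinetic energy $\sum_n\beta^{-n}m_n\cdot S_{n-1}m_n$, measured relative to the given run, is constant along the curve. Analyticity extends these identities from one point to the whole curve. But the curve contains orbits that still move at a fixed speed at arbitrarily late times, when the given run has almost stopped. These orbits have strictly larger weighted kinetic energy.

## 5. Machine Learning Examples

Assumption 1 holds for networks built from affine maps, tanh, softplus, GELU, softmax attention, and layer normalization with a positive stabilizing constant. The loss may be squared error or cross-entropy, with or without an $\ell_2$ penalty. ReLU networks are not covered.

For a concrete consequence, take $f(X,Y)=\frac12\|XY^\top-W\|_F^2$. At an exact factorization the Hessian is $\mathcal J^*\mathcal J$, where $\mathcal J(U,V)=UY^\top+XV^\top$. Since $\mathcal J\mathcal J^*Z=ZYY^\top+XX^\top Z$, its largest eigenvalue is $\|X\|^2+\|Y\|^2$. So for all but countably many $h$ and almost every initialization, any exact factorization to which (1) converges satisfies

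$$\|X\|^2+\|Y\|^2\le 2(1+\beta)/h.$$

This holds however unbalanced the initialization is.

## 6. Conclusion

On analytic losses, and outside a countable set of learning rates, a random initial position is enough for the heavy ball method to reject strict saddles and overly sharp minima.

We do not know whether the set $E$ in Theorem 2 can be non-empty. Our theorems also do not cover convergence to cycles, or random products that have a positive Lyapunov exponent but no uniform dichotomy. The proof of Theorem 8 applies to Nesterov's method as well. The proof of Theorem 9 does not, because (4) fails for that method.

## Appendix A

Here we deduce the results of Sections 2 and 3 from Theorems 8 and 9.

**Proof of Theorem 5.** By Theorem 9, every parameter whose run converges to an unstable point lies in $\mathcal N$. Theorem 8 then gives part 1.

For part 2, let

$$E=\{h:\ \mathrm{Leb}_d\{x_0:(x_0,h)\in\mathcal N\}>0\}.$$

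This set is Borel by Tonelli's theorem. An uncountable Borel subset of $\mathbb R$ contains a Cantor set, and so carries a non-atomic probability measure $\nu$. If $E$ were uncountable, we would thus have $(\mathrm{Leb}_d\otimes\nu)(\mathcal N)>0$, contrary to Theorem 8.

For part 3, the conditions defining $\mathcal N$ are jointly measurable in $\theta$ and the sequence $(i_n,S_n)$. Apply Theorem 8 to each realization and use Fubini's theorem. ∎

**Proof of Theorem 2.** If $x_n\to p$, then $m_n\to0$, and (1) gives $\nabla f(p)=0$. With $H=\nabla^2f(p)$, the linearization is

$$A=\begin{pmatrix}I-hH&-h\beta I\\ H&\beta I\end{pmatrix}. \tag{5}$$

Its eigenvalues are the roots of $\zeta^2-(1+\beta-h\lambda)\zeta+\beta$, where $\lambda$ ranges over the eigenvalues of $H$. If $\lambda\notin I_h$, this polynomial is negative at $\zeta=1$ or at $\zeta=-1$. It then has a root of modulus greater than one, so $p$ is unstable. Apply part 2 of Theorem 5. ∎

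**Proof of Corollary 3.** We use Ochs et al. (2014, Theorem 4.9), whose Kurdyka–Łojasiewicz hypothesis holds for analytic functions. It states that for coercive $f$ with $L$-Lipschitz gradient and $0<h<2(1-\beta)/L$, the iterates (1) converge to a critical point. Now apply Theorem 2. ∎

**Proof of Corollary 6.** We show that $p$ is unstable if the bound fails; part 1 of Theorem 5 then applies.

Let $H=\nabla^2f(p)$ have eigenvalues $\lambda_j$, and put $g_j=\operatorname{dist}(\lambda_j,I_h)$. Suppose that $\max_jg_j>2k\sigma$. Arrange $0$ and the $k$ positive values $g_j$ in increasing order. Two consecutive values differ by more than $2\sigma$. Their midpoint $g$ satisfies

$$\sigma<g<\max_jg_j,\qquad |g-g_j|>\sigma\quad\text{for all }j.$$

Choose $\kappa>1$ with $a:=\kappa+\beta/\kappa=1+\beta+hg$. For real $u$ and $\zeta=\kappa e^{i\phi}$,

$$|\zeta+\beta/\zeta-u|^2=4\beta\cos^2\phi-2au\cos\phi+u^2+a^2-4\beta.$$

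If $|u|\ge1+\beta$, then $a|u|\ge4\beta$, so the minimum over $\phi$ is $(a-|u|)^2$. In particular, the ellipse traced by $\zeta+\beta/\zeta$ encloses the open discs of radius $hg$ about $\pm(1+\beta)$. By convexity it encloses such a disc about every point between them. Taking $u=1+\beta-h\lambda_j$ and writing $\lambda(\zeta)=(1+\beta-\zeta-\beta/\zeta)/h$, we obtain

$$\min_{|\zeta|=\kappa}\ \min_j|\lambda(\zeta)-\lambda_j|>\sigma. \tag{6}$$

Thus the matrix $A$ in (5) has no eigenvalue of modulus $\kappa$. It has one of larger modulus, because $|1+\beta-h\lambda_j|>a$ for some $j$.

We use the following standard result (Ben-Artzi and Gohberg, 1991). Let $(A_n)_{n\in\mathbb Z}$ and their inverses be bounded. Suppose that the operator $(\mathcal Tw)_{n+1}=A_nw_n$ on $\ell^2(\mathbb Z)$ has no spectrum on $|\zeta|=\kappa$. Then its Riesz projection for $|\zeta|>\kappa$ is multiplication by invariant projections $P_n$, and these satisfy (3) for some $\kappa_-<\kappa<\kappa_+$.

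Put $\Delta_n=\nabla^2f_{i_n}(p)-H$ for $n\ge0$, and $\Delta_n=0$ for $n<0$. Let $Uv=(-hv,v)$ and $V(x,m)=x$, so that $A_n=A+U\Delta_nV$. For $s\in[0,1]$, let $\mathcal T_s$ be the operator associated with $A+sU\Delta_nV$. A direct calculation gives

$$V(\zeta-A)^{-1}U=(\lambda(\zeta)-H)^{-1}.$$

Fix $|\zeta|=\kappa$. By Plancherel's theorem and (6), $\zeta-\mathcal T_0$ is invertible. Moreover, the map $v\mapsto Vw$ defined by $\zeta w_{n+1}-Aw_n=Uv_n$ has a norm whose product with $\sigma$ is less than one. A Neumann series now shows that $\zeta-\mathcal T_s$ is invertible for all $s\in[0,1]$.

The Riesz projections are therefore norm-continuous in $s$. The projection is nonzero at $s=0$, so it is nonzero at $s=1$. The resulting $P_n$ are real and mutually similar, so all are nonzero. After increasing $\kappa_-$ to $1$ if necessary, Definition 4 holds. ∎

## Appendix B

The proof of Theorem 8 uses two lemmas.

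**Lemma 10.** *Fix $k,k'\ge1$ and $q,\eta\in(0,1)$, and let $\mathbb D$ be the open unit polydisc in $\mathbb C^k$. There is $\epsilon\in(0,1)$ with the following property. Suppose that $g:\mathbb D\to\mathbb C^{k'}$ is holomorphic, $|g|\le1$ on $\mathbb D$, and $|g|\le\epsilon$ on at least half of $(-1,1)^k$ by measure. Then $|g|\le\eta$ on $q\mathbb D$.*

**Lemma 11.** *Let $b>0$, let the matrix $A$ have no eigenvalue of modulus $b$, and write $\|w\|_b=\sup_{j\ge0}b^{-j}|w_j|$. There are $\eta,C>0$ with the following property. If $w_{j+1}=A_jw_j+g_j$, with $\|A_j-A\|\le\eta$ and $\|w\|_b<\infty$, then $\|w\|_b\le C(|w_0|+\|g\|_b)$.*

**Proof of Theorem 8, first assertion.** By Egorov's theorem, the set of parameters with a convergent run is, up to a null set, a countable union of compact sets $B$ on which $z_n$ converges uniformly. The limit $z_\infty$ is continuous on each $B$. By the Lebesgue density theorem, it suffices to show that each density point $\theta^*=(x_0^*,h^*)$ of $B$ is tame.

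Put $z^*=z_\infty(\theta^*)$. By Assumption 1, there are $R>0$ and $\Lambda\ge1$ such that every $F_n$ extends holomorphically to the complex domain $|z-z^*|<R$, $|h-h^*|<R$, and satisfies there

$$|F_n(z,h)-F_n(\tilde z,\tilde h)|\le\Lambda(|z-\tilde z|+|h-\tilde h|).$$

Fix $q\in(0,1)$, and take $\epsilon$ from Lemma 10 with $\eta=1/(4\Lambda)$. Let $\mathbb D(r)$ be the polydisc of radius $r$ about $\theta^*$, and let $g_n(\theta)=z_n(\theta)-z_n(\theta^*)$.

Choose $N$ such that $|z_n-z_\infty|\le\epsilon R/6$ on $B$ for all $n\ge N$. Then choose $r\le R/(8\Lambda)$ small enough that:

- $|z_\infty-z^*|\le\epsilon R/6$ on $B\cap\mathbb D(r)$;
- $B$ occupies at least half of the real cube in $\mathbb D(r')$, for every $r'\le r$;
- $g_N$ extends holomorphically to $\mathbb D(r)$, with $|g_N|\le R/2$.

These choices give $|g_n|\le\epsilon R/2$ on $B\cap\mathbb D(r)$ for all $n\ge N$.

Set $r_n=rq^{n-N}$. We claim that for all $n\ge N$, the map $g_n$ extends holomorphically to $\mathbb D(r_n)$ with $|g_n|\le R/2$. This holds for $n=N$. If it holds for $n$, Lemma 10, after rescaling, gives $|g_n|\le R/(8\Lambda)$ on $\mathbb D(r_{n+1})$. Hence $F_n(z_n(\theta),h)$ is holomorphic on that polydisc, and

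$$|g_{n+1}|\le\Lambda\Big(\frac{R}{8\Lambda}+r\Big)\le\frac R4.$$

This proves the claim. Cauchy's estimates now give

$$|\partial^\alpha z_n(\theta^*)|\le\tfrac12\,\alpha!\,R\,(rq^{n-N})^{-|\alpha|},\qquad\alpha\ne0.$$

Since $q$ can be arbitrarily close to one, $\theta^*$ is tame. ∎

**Proof of Theorem 8, second assertion.** Let the sequence have period $\ell$ from time $n_0$, and put $Z_j(\theta)=(z_{n_0+j\ell}(\theta),h)$. Then $Z_{j+1}=G(Z_j)$ for a single smooth map $G$. Along a convergent run, $Z_j$ tends to a fixed point of $G$. By the chain rule, it suffices to prove subexponential bounds for the derivatives of $Z_j$. Write $\pi=\mathrm{Leb}_d\otimes\nu$.

Fix an integer $k\ge1$. For each fixed point $\bar Z$, choose $\kappa>1$ such that $\kappa^k\le1+1/k$ and $A=DG(\bar Z)$ has no eigenvalue with modulus in $(1,\kappa^k]$. Choose a closed ball $V$ about $\bar Z$ on which $\|DG-A\|$ is small enough for Lemma 11 to apply with each of $b=\kappa,\dots,\kappa^k$.

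Countably many of these balls have interiors that cover all fixed points. So the parameters with convergent runs are covered by countably many closed sets of the form

$$B_0=\{\theta\in\mathcal B:\ Z_j(\theta)\in V\text{ for all }j\ge N\},$$

where $\mathcal B$ is a compact box. Fix one such set, and shift the index so that $N=0$.

We construct Borel sets $B_0\supset B_1\supset\dots\supset B_k$ whose successive differences are $\pi$-null. For $|\alpha|=l$, all $j\ge0$ and all $\theta,\theta'\in B_l$, they will satisfy

$$|\partial^\alpha Z_j(\theta)|\le C\kappa^{lj}\qquad(l\le k), \tag{7}$$

$$|\partial^\alpha Z_j(\theta)-\partial^\alpha Z_j(\theta')|\le C\kappa^{(l+1)j}|\theta-\theta'|\qquad(l<k). \tag{8}$$

The constants do not depend on $j$, $\theta$ or $\theta'$. For $l=0$, (7) holds because $V$ is bounded.

*From (7) to (8).* Assume (7) up to order $l<k$, and (8) below order $l$. Put $w_j=\partial^\alpha Z_j(\theta)-\partial^\alpha Z_j(\theta')$. If $l=0$, then $w_{j+1}=A_jw_j$, where $A_j$ is an average of $DG$ over a segment in $V$. If $l\ge1$, the chain rule gives

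$$\partial^\alpha Z_{j+1}=DG(Z_j)\,\partial^\alpha Z_j+\sum D^sG(Z_j)[\partial^{\alpha_1}Z_j,\dots,\partial^{\alpha_s}Z_j].$$

The sum is finite, with $s\ge2$, $1\le|\alpha_i|<l$ and $\sum_i|\alpha_i|=l$. Subtract these identities at $\theta$ and $\theta'$, changing one factor at a time. The induction hypotheses give

$$w_{j+1}=DG(Z_j(\theta))w_j+g_j,\qquad |g_j|\le C\kappa^{(l+1)j}|\theta-\theta'|.$$

In both cases $\|w\|_{\kappa^{l+1}}<\infty$ by (7). Also $|w_0|\le C|\theta-\theta'|$, by smoothness on $\mathcal B$. Lemma 11 gives (8).

*From (8) to the next order of (7).* Fix $\alpha$, $j$ and a coordinate $i$. Suppose that at $\theta\in B_l$, the quantity $|\partial_i\partial^\alpha Z_j(\theta)|$ exceeds the Lipschitz constant in (8). Then $\theta$ is isolated in the intersection of $B_l$ with the line through $\theta$ in direction $i$. Such points form a Borel set that meets each of these lines in an at most countable set. Every factor of $\pi$ is non-atomic, so this set is $\pi$-null. Removing these countably many sets defines $B_{l+1}$, and gives (7) at order $l+1$.

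Thus, for $\pi$-almost every parameter with a convergent run, all derivatives of $Z_j$ of order at most $k$ are $O((1+1/k)^j)$. Intersecting over $k$ completes the proof. ∎

**Proof of Lemma 10.** Suppose not. Then there are holomorphic $g_j$, bounded by one, with $\sup_{q\mathbb D}|g_j|>\eta$ and $|g_j|\le1/j$ on sets $E_j$ that occupy at least half of the real cube. By Montel's theorem, we may assume that $g_j\to g$ locally uniformly. The limit vanishes on $\limsup_jE_j$, which has positive measure. By analyticity, $g$ vanishes on the real cube, and hence on $\mathbb D$. This contradicts $\sup_{q\mathbb D}|g_j|>\eta$. ∎

**Proof of Lemma 11.** Let $\Pi$ be the spectral projection of $A$ for moduli below $b$, and put $\tilde g_j=g_j+(A_j-A)w_j$. Since $\|w\|_b<\infty$, variation of constants gives

$$w_j=A^j\Pi w_0+\sum_{i<j}A^{j-i-1}\Pi\tilde g_i-\sum_{i\ge j}A^{j-i-1}(I-\Pi)\tilde g_i.$$

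Negative powers of $A$ are taken on the range of $I-\Pi$. Summing geometric series gives $\|w\|_b\le C_0(|w_0|+\|g\|_b+\eta\|w\|_b)$, with $C_0$ depending only on $A$ and $b$. Take $\eta=1/(2C_0)$. ∎

## Appendix C

The proof of Theorem 9 uses the following lemma, which is proved afterwards. It is essential that $r$ and $\tau$ do not depend on $T$.

**Lemma 12.** *Let $z_n^*$ be an orbit at learning rate $h$ that converges to $(p,0)$, with $p$ unstable. There are $\rho\in(0,\beta)$, $r,\tau>0$ and $T_0\ge1$ with the following property. For every $T\ge T_0$ there are maps $\delta_n$, $n\ge T$, holomorphic on $|t|<\tau$ and real for real $t$, such that $\delta_n(0)=0$ and*

$$z_{n+1}^*+\delta_{n+1}(t)=F_n(z_n^*+\delta_n(t),h),$$

$$|\delta_n(t)|\le r\rho^{n-T},\qquad |\delta_T(t)|\ge|t|/2. \tag{9}$$

**Proof of Theorem 9.** Suppose that $\theta^*=(x_0^*,h)$ is tame, and that its run $z_n^*=(x_n^*,m_n^*)$ converges to $(p,0)$ with $p$ unstable. Fix $T\ge T_0$.

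For $n\ge T$, put $w_n(t)=z_n^*+\delta_n(t)$. For real $t$, extend this orbit back to time zero using the inverse maps. We obtain orbits $w_n(t)=(\xi_n(t),\mu_n(t))$, $n\ge0$, which are real-analytic on $(-\tau,\tau)$ and satisfy $w_n(0)=z_n^*$. By (9) and Cauchy's estimates,

$$|w_n^{(j)}(0)|=O(\rho^n)\quad\text{as }n\to\infty,\text{ for each }j\ge1. \tag{10}$$

Define

$$K_N(t)=\sum_{n=1}^N\beta^{-n}\big(\mu_n(t)\cdot S_{n-1}\mu_n(t)-m_n^*\cdot S_{n-1}m_n^*\big).$$

The terms with $n\ge T$ extend holomorphically to $|t|<\tau$, where they are uniformly $O((\rho/\beta)^n)$. Hence $K=\lim_NK_N$ is real-analytic on $(-\tau,\tau)$. It satisfies $K(0)=0$, and $K_N^{(j)}(0)\to K^{(j)}(0)$ for every $j$.

*Step 1: a pairing identity.* For $(u,c)\in\mathbb R^d\times\mathbb R$, let

$$y_n(t)=z_n(\xi_0(t),h),\qquad v_n(t)=D_\theta z_n(\xi_0(t),h)[u,c].$$

Thus $y_n(t)$ is the run with the same initial position as $w_n(t)$, and $v_0(t)=(u,0)$. Put

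$$W_n(t)=\omega\big(w_n'(t),v_n(t)\big),$$

so that $W_0=\mu_0'\cdot u$. By tameness and the chain rule, $|v_n^{(j)}(0)|=O(b^n)$ for all $j\ge0$ and $b>1$. Choose $1<b<\beta/\rho$. Then (10) and Leibniz's rule give

$$\lim_{N\to\infty}\beta^{-N}W_N^{(j)}(0)=0\qquad\text{for every }j\ge0. \tag{11}$$

Suppose now that $\mu_0(t)=O(t^k)$ for some $k\ge1$. Then $y_n(t)-w_n(t)=O(t^k)$ for each fixed $n$. Differentiating (2) in the direction $(u,c)$, and replacing $y_n$ by $w_n$, we find

$$v_{n+1}=D_zF_n(w_n,h)\,v_n-c\,(S_n\mu_{n+1},0)+O(t^k).$$

We also have $w_{n+1}'=D_zF_n(w_n,h)\,w_n'$. Therefore, by (4),

$$W_{n+1}=\beta W_n-c\,\mu_{n+1}'\cdot S_n\mu_{n+1}+O(t^k).$$

Multiplying by $\beta^{-n-1}$ and summing over $n<N$ gives

$$\beta^{-N}W_N(t)=\mu_0'(t)\cdot u-\tfrac c2K_N'(t)+O(t^k).$$

The remainder depends on $N$, but its derivatives of order below $k$ vanish at zero. We may therefore differentiate at zero first and then let $N\to\infty$. By (11),

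$$\mu_0^{(j+1)}(0)\cdot u=\tfrac c2K^{(j+1)}(0),\qquad0\le j<k. \tag{12}$$

*Step 2: $K$ vanishes identically.* Since $\mu_0(0)=m_0^*=0$, the hypothesis $\mu_0(t)=O(t^k)$ holds for $k=1$. Suppose that it holds for $k$. Take $c=0$ and $j=k-1$ in (12), with $u$ arbitrary. This gives $\mu_0^{(k)}(0)=0$, so the hypothesis holds for $k+1$.

Hence (12) holds for all $j\ge0$. Taking $u=0$ and $c=1$ shows that every derivative of $K$ vanishes at zero. By analyticity,

$$K\equiv0\quad\text{on }(-\tau,\tau). \tag{13}$$

*Step 3: $K(\tau/2)>0$ for large $T$.* For $n\ge T$, write $\delta_n(\tau/2)=(d_n,a_n)$, and let

$$\Sigma_T=\sum_{n\ge T}\beta^{T-n}|a_n|^2.$$

The position update gives $d_{n+1}=d_n-hS_na_{n+1}$. Since $d_n\to0$, we have $d_T=h\sum_{n>T}S_{n-1}a_n$. By (9) and the Cauchy–Schwarz inequality,

$$\frac{\tau^2}{16}\le|d_T|^2+|a_T|^2\le\Big(1+\frac{h^2s_+^2\beta}{1-\beta}\Big)\Sigma_T.$$

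Thus $\Sigma_T\ge\gamma$ for a constant $\gamma>0$ that does not depend on $T$.

In the series for $K(\tau/2)$, discard the nonnegative quantities $\mu_n\cdot S_{n-1}\mu_n$ for $n<T$. For $n\ge T$, substitute $\mu_n=m_n^*+a_n$ and use (9). This gives

$$\beta^TK(\tau/2)\ \ge\ s_-\gamma-s_+\sum_{n=1}^{T-1}\beta^{T-n}|m_n^*|^2-2s_+r\sum_{n\ge T}\Big(\frac\rho\beta\Big)^{n-T}|m_n^*|.$$

Since $m_n^*\to0$ and $\rho<\beta<1$, both sums tend to zero as $T\to\infty$. So for large $T$ the right-hand side is positive. This contradicts (13), which holds for every $T\ge T_0$. ∎

**Proof of Lemma 12.** Write $\omega(w,\tilde w)=w^\top J\tilde w$, where $J$ is orthogonal. By (4), for all $n,k\ge0$,

$$M(n,k)=\beta^{n-k}J^{-1}M(k,n)^\top J.$$

Define the nonzero projections $Q_n=J^{-1}P_n^\top J$, and put $\rho_-=\beta/\kappa_+$ and $\rho_+=\beta/\kappa_-$. Transposing (3), and using the invariance of the $P_n$, gives

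$$\|M(n,k)Q_k\|\le C\rho_-^{\,n-k}\quad(n\ge k),\qquad \|M(n,k)(I-Q_k)\|\le C\rho_+^{\,n-k}\quad(n\le k). \tag{14}$$

Choose $\rho\in(\rho_-,\rho_+)$. Then $\rho<\beta$, because $\kappa_-\ge1$. Set

$$\Gamma=\frac{C}{\rho-\rho_-}+\frac{C}{\rho_+-\rho},\qquad\eta=\frac1{4C\Gamma},$$

and define

$$R_n(\delta)=F_n(z_n^*+\delta,h)-F_n(z_n^*,h)-A_n\delta.$$

Clearly $R_n(0)=0$. By Assumption 1 and the convergence $z_n^*\to(p,0)$, there are $r>0$ and $T_0\ge1$ such that, for $n\ge T_0$, the map $R_n$ is holomorphic on the complex ball $|\delta|<2r$ and satisfies $\|DR_n\|\le\eta$ there. Put $\tau=r/(2C)$.

Fix $T\ge T_0$ and a real unit vector $e$ in the range of $Q_T$. On complex sequences with norm $\|\delta\|_*=\sup_{n\ge T}\rho^{T-n}|\delta_n|$, define

$$(\mathcal G_t\delta)_n=tM(n,T)e+\sum_{k=T}^{n-1}M(n,k+1)Q_{k+1}R_k(\delta_k)-\sum_{k\ge n}M(n,k+1)(I-Q_{k+1})R_k(\delta_k).$$

By (14), the first term has norm at most $C|t|$. On the ball $\|\delta\|_*\le r$, the two sums together are Lipschitz in $\delta$ with constant $\Gamma\eta=1/(4C)$. So for $|t|<\tau$, the map $\mathcal G_t$ is a contraction of this ball into itself. Its fixed point satisfies

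$$\|\delta(t)\|_*\le2C|t|,\qquad |\delta_T(t)-te|\le\frac{\|\delta(t)\|_*}{4C}\le\frac{|t|}2.$$

This proves (9), and shows that $\delta_n(0)=0$.

The fixed point equation implies $\delta_{n+1}=A_n\delta_n+R_n(\delta_n)$, which is the required recursion. Finally, the Picard iterates started from zero are holomorphic in $t$, are real for real $t$, and converge uniformly. Their limit is therefore holomorphic, and real for real $t$. ∎
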